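\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}[theorem]{Example}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}_k}
\newcommand{\Cov}{\operatorname{Cov}_k}
\newcommand{\form}[2]{\langle #1 \,|\, k \,|\, #2 \rangle}
\newcommand{\sq}[1]{\lVert #1 \rVert_k^2}
\newcommand{\hP}{\hat{P}}

\title{The Bias-Variance-Covariance Decomposition\\ of Kernel Scores by a Change of Target}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel scores evaluate a generative model through its samples, and Gruber and Buettner showed that their expectation splits into noise, bias, variance, and covariance.
The usual route to such a result inserts the mean prediction into a squared distance, expands the square, and eliminates a cross term.
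We give a proof without this step.
The amount by which a random prediction scores worse than its mean is the same for every target distribution.
At the true target, this amount is the error minus noise and bias.
With the mean prediction as the target, it is the variance.
The bias-variance identity follows in three equalities, and the usual count of pairs supplies the covariance term.
The proof covers the theorem in full, including unbounded and degenerate kernels, and uses no feature space, convexity, or earlier decomposition.
\end{abstract}

\section{Introduction}

A trained generative model is a random object, since it depends on the training data and on the initialization.
Part of its error is due to this randomness, and another part would remain if all training runs were averaged.
Bias-variance decompositions separate the two \citep{geman1992}.
For ensembles, a covariance term additionally accounts for the dependence between members \citep{ueda1996}.

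\citet[Theorem 3.2]{gruber2024} established such a decomposition for kernel scores and used it to study image, audio, and language generation.
Their proof is a direct calculation, which adds and subtracts terms until the variance and the bias appear as completed squares.
One can shorten it by following the textbook treatment of the squared error, but this still requires proving a Pythagorean identity for random distributions.
We avoid that identity by varying the target distribution, a device that \citet{heskes1998} used for the logarithmic score.

Our \textbf{contributions} are the following.
\begin{itemize}
\item We obtain the theorem of Gruber and Buettner by evaluating one target-independent quantity at two targets (Section~\ref{sec:main}, with the proof in Appendix~\ref{app:proof}).
\item We compare the argument with the existing routes and identify the step it removes from the shortest of them (Section~\ref{sec:comparison}).
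\end{itemize}

\section{Background}

We first fix the notation for kernel scores.
We then review earlier decompositions and the results on forecast pooling that are closest to our argument.

\subsection{Kernel Scores}

Let $k \colon \mathcal{Y} \times \mathcal{Y} \to \mathbb{R}$ be a measurable, symmetric, positive semi-definite (p.s.d.) kernel on a measurable space $\mathcal{Y}$.
Let $\mathcal{P}$ be a set of distributions on $\mathcal{Y}$ such that the Lebesgue integral
$\form{P}{R} := \int k \, \mathrm{d}(P \otimes R)$
is finite for all $P, R \in \mathcal{P}$.
This integral is a symmetric bilinear form on the span of $\mathcal{P}$, and we abbreviate $\sq{P} := \form{P}{P}$.
The \textbf{kernel score} \citep{eaton1981, dawid2007, steinwart2021} of a prediction $P$ at an outcome $y$ is
\[
S_k(P, y) := \sq{P} - 2 \int k(x,y) \, \mathrm{d}P(x).
\]
For a target distribution $R \in \mathcal{P}$, we write $S_k(P,R) := \int S_k(P,y) \, \mathrm{d}R(y)$ for the \textbf{expected score}.
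By definition and by bilinearity, respectively,
\begin{align}
S_k(P,R) &= \sq{P} - 2 \form{P}{R} \label{eq:linear} \\
&= \sq{P - R} - \sq{R}. \label{eq:mmd}
\end{align}
The second line is the familiar link to the squared \textbf{maximum mean discrepancy} $\sq{P-R}$ \citep{gretton2012, steinwart2021}.

\subsection{Decompositions of the Generalization Error}

\citet{ueda1996} gave the bias-variance-covariance decomposition of the squared error.
\citet{heskes1998} derived a bias-variance decomposition of the logarithmic score.
There, the excess loss over the normalized geometric mean of the predictions is a constant, which is recognized as the variance by integrating it against that mean.
We borrow this idea.
For general losses, the excess loss over a central prediction is the \emph{variance effect} of \citet{james2003}, and it may depend on the target.
Bias-variance decompositions are also known for Bregman divergences \citep{pfau2025} and for strictly proper scores \citep{gruber2023}.
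The case of kernel scores, including the covariance term, is due to \citet{gruber2024}.

\subsection{Gains from Pooling Forecasts}

\citet[Theorem 4.1]{neyman2023} show for categorical outcomes that the pool adapted to a proper score improves on the average score of its members by the same amount at every outcome.
\citet[Proposition 5.1]{krueger2026} proves this for finite mixtures under kernel scores, formulated with negative definite kernels, and identifies the amount as the average divergence between the members and the mixture.
This is essentially the bias-variance identity below for a prediction with finitely many values.
The invariance on which we rely is therefore known.
Our point is that it can be read off Equation~\eqref{eq:linear} before any decomposition is available, and that the decomposition then follows from it.
None of the cited results is used in the proof.

\section{The Decomposition by a Change of Target}
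\label{sec:main}

This section contains the definitions, the theorem, and the idea of the proof.
Appendix~\ref{app:proof} gives the proof itself.

A random prediction $\hP$ takes values in $\mathcal{P}$, with $\hP(A)$ a random variable for each measurable set $A$.
Its mean $M = \E[\hP]$ is the distribution $M(A) := \E[\hP(A)]$.
By linearity and monotone convergence, this definition is equivalent to
\begin{equation}
\E \left[ \int f \, \mathrm{d}\hP \right] = \int f \, \mathrm{d}M
\qquad \text{for all $M$-integrable } f.
\label{eq:mean}
\end{equation}

\begin{definition}[\citealp{gruber2024}]
The \textbf{distributional covariance} and the \textbf{distributional variance} of random predictions are
\[
\Cov(\hP, \hP') := \E \big[ \form{\hP - \E[\hP]}{\hP' - \E[\hP']} \big],
\qquad
\Var(\hP) := \E \big[ \sq{\hP - \E[\hP]} \big].
\]
\end{definition}

As in the original proof, the expectations involved are assumed to be finite.
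Concretely, we need that $\E[\hP] \in \mathcal{P}$, that $\sq{\hP}$ is integrable, and that the covariances of ensemble members exist.

\begin{theorem}[\citealp{gruber2024}]
\label{th:main}
Let $\hP$ be a random prediction and let $Y \sim Q \in \mathcal{P}$ be independent of it. Then
\begin{equation}
\underbrace{\E \big[ S_k(\hP, Y) \big]}_{\text{Error}}
= \underbrace{- \sq{Q}}_{\text{Noise}}
+ \underbrace{\sq{\E[\hP] - Q}}_{\text{Bias}}
+ \underbrace{\Var(\hP)}_{\text{Variance}}.
\label{eq:bv}
\end{equation}
Moreover, the average $\hP^{(n)}$ of identically distributed predictions $\hP_1, \dots, \hP_n$ with a common pairwise covariance satisfies
\begin{equation}
\Var \big( \hP^{(n)} \big) = \frac{1}{n} \Var(\hP_1) + \frac{n-1}{n} \Cov(\hP_1, \hP_2).
\label{eq:vc}
\end{equation}
\end{theorem}

Independence and the common covariance are assumptions of the original theorem as well.
\citet{gruber2024} state the former within their proof and the latter as a convention in their Section 2.2.
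Neither can be dropped (see Appendix~\ref{app:assumptions}).

The idea is to ask how much worse $\hP$ scores than its mean $M$ against an arbitrary target $R$, that is, to consider the \textbf{gap}
\[
G(R) := \E \big[ S_k(\hP, R) \big] - S_k(M, R).
\]
In Equation~\eqref{eq:linear}, the target occurs only in a term that is linear in the prediction, and on average such a term does not distinguish $\hP$ from $M$.
So $G$ is constant, and Equation~\eqref{eq:bv} is the statement
\[
\underbrace{G(Q)}_{\text{Error} \,-\, \text{Noise} \,-\, \text{Bias}} = \underbrace{G(M)}_{\text{Variance}}.
\]

The first example below shows that the classical decomposition is a consequence of this argument.
The second uses that the argument never appeals to the positivity of $k$.

\begin{example}
\label{ex:linear}
Take $k(x,y) = xy$ on $\mathbb{R}$, a square-integrable target $Y$, and point masses $\hP_i = \delta_{Z_i}$ at square-integrable predictions $Z_i$ with average $\bar{Z}$.
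Then $S_k(\hP^{(n)}, y) = (\bar{Z} - y)^2 - y^2$, and $\Cov(\hP_i, \hP_j)$ is the ordinary covariance of $Z_i$ and $Z_j$.
After adding $\E[Y^2]$ to both sides of Equation~\eqref{eq:bv}, Theorem~\ref{th:main} becomes the decomposition of \citet{ueda1996}.
\end{example}

\begin{example}
Take $k(x,y) = -\frac{1}{2} \lVert x - y \rVert_2$ on $\mathbb{R}^d$ and let $\mathcal{P}$ consist of the distributions with a finite first moment.
Then $S_k$ is the energy score \citep{gneiting2007}.
This kernel is not p.s.d., but with $\sq{P}$ read as $\form{P}{P}$, the theorem and its proof apply unchanged.
\end{example}

\section{Comparison with Existing Proofs}
\label{sec:comparison}

The proofs differ in how they reach Equation~\eqref{eq:bv}.
We know of three other routes.

\paragraph{Completing Squares.}
\citet{gruber2024} use a chain of fourteen equalities, of which the first seven give Equation~\eqref{eq:bv}.
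Two expressions that sum to zero are inserted along the way, one to form the variance and one to form the bias.

\paragraph{Orthogonality.}
The shortest alternative we know is the textbook argument for the squared error, carried out either with the bilinear form or with kernel mean embeddings.
It averages over $Y$, applies Equation~\eqref{eq:mmd}, and then expands
\begin{equation}
\sq{\hP - Q} = \sq{\hP - M} + 2 \form{\hP - M}{M - Q} + \sq{M - Q}.
\label{eq:threepoint}
\end{equation}
The middle term has mean zero by Equation~\eqref{eq:mean}.
Our proof uses a proper subset of these ingredients: it omits the three-point expansion~\eqref{eq:threepoint}, and no lemma replaces it.

\paragraph{Convex Duality.}
One may also specialize a general decomposition.
\citet{pfau2025} requires a strictly convex and differentiable generator, and \citet{gruber2023} work with convex conjugates for strictly proper scores.
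These results need more preparation.
As stated, they also leave out kernels whose score is not strictly proper, such as the one in Example~\ref{ex:linear}.

\paragraph{The Role of the Squared Norm.}
In our proof, Equation~\eqref{eq:mmd} serves only to name the terms.
Indeed, consider any loss of the form $S(P,y) = c(P) + \int g(x,y) \, \mathrm{d}P(x)$, where $c$ need not be quadratic and $g$ need not be symmetric, and put $d(P,R) := S(P,R) - S(R,R)$.
Under the same integrability assumptions on $c$ and $g$, the gap is constant for the same reason as before.
By the definition of $d$ alone, $G(Q) = G(M)$ then reads
\[
\E \big[ S(\hP, Y) \big] = S(Q,Q) + d(M,Q) + \E \big[ d(\hP, M) \big].
\]
Thus the splitting of the error does not depend on inner product geometry.

\section{Limitations}

Theorem~\ref{th:main} is elementary, so the room for simplification is small.
Relative to the orthogonality argument we save one step, albeit the central one, and if all norms are multiplied out, the same terms cancel in either proof.
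For Equation~\eqref{eq:vc} we keep the standard count of pairs, which \citet{gruber2024} also use.
We claim neither the invariance of the gap nor the evaluation at a central prediction as our own idea.
The contribution is their combination into a complete proof of the kernel score theorem.
The estimators and experiments of the original paper are outside our scope.

\section{Conclusion}

We proved the bias-variance-covariance decomposition of kernel scores from the definition of the score and the definition of a mean distribution.
The cost of randomness in a prediction is the same against every target.
It can therefore be computed against the mean prediction, where there is no bias and the cost is the variance.

\section*{Impact Statement}

This note simplifies the proof of a known identity and introduces no new model or data.
We expect its use to be mainly in teaching and exposition.

\appendix

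\section{Overview}

Appendix~\ref{app:assumptions} shows that the two assumptions made explicit in Theorem~\ref{th:main} are needed.
Appendix~\ref{app:proof} proves the theorem and does not depend on Appendix~\ref{app:assumptions}.

\section{Necessity of the Assumptions}
\label{app:assumptions}

Let $k(x,y) = \mathbf{1}_{x=y}$ on $\{0,1\}$ and let $Y, Y'$ be independent fair bits.
For the prediction $\hP = \delta_Y$, which depends on the target, the two sides of Equation~\eqref{eq:bv} are $-1$ and $0$.
The ensemble members $\delta_Y, \delta_Y, \delta_{Y'}$ are identically distributed but have unequal pairwise covariances, and the two sides of Equation~\eqref{eq:vc} are $5/18$ and $1/2$.

\section{Missing Proofs}
\label{app:proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $M = \E[\hP]$. Then
\begin{align*}
\E \big[ S_k(\hP, Y) \big] - S_k(M, Q)
&\overset{\text{(i)}}{=} \E \big[ S_k(\hP, Q) \big] - S_k(M, Q) \\
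&\overset{\text{(ii)}}{=} \E \big[ S_k(\hP, M) \big] - S_k(M, M) \\
&\overset{\text{(iii)}}{=} \E \big[ \sq{\hP - M} \big],
\end{align*}
for the following reasons.
\begin{itemize}
\item[(i)] $Y$ is independent of $\hP$. Fubini's theorem applies because $\E \int |k(x,Y)| \, \mathrm{d}\hP(x) = \int |k| \, \mathrm{d}(M \otimes Q)$ is finite.
\item[(ii)] For any $R \in \mathcal{P}$, Equation~\eqref{eq:mean} with the $M$-integrable function $f = \int k(\cdot, y) \, \mathrm{d}R(y)$ gives $\E [\form{\hP}{R}] = \form{M}{R}$. By Equation~\eqref{eq:linear}, the target $R$ therefore cancels from $\E[S_k(\hP,R)] - S_k(M,R)$.
\item[(iii)] This is Equation~\eqref{eq:mmd} with $R = M$.
\end{itemize}
Since $S_k(M,Q) = -\sq{Q} + \sq{M - Q}$ by Equation~\eqref{eq:mmd}, this proves Equation~\eqref{eq:bv}.

By bilinearity, $\Var(\hP^{(n)})$ is the average of the $n^2$ numbers $\Cov(\hP_i, \hP_j)$.
A fraction $1/n$ of them have $i = j$ and equal $\Var(\hP_1)$, and the others equal $\Cov(\hP_1, \hP_2)$.
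This proves Equation~\eqref{eq:vc}.
\end{proof}

\end{document}
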